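# Sharp Conditions for Estimating Conditional Distance Covariance and Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional distance covariance and correlation quantify the dependence that remains between two random vectors when a third is known. We determine exactly when they can be estimated consistently. For the local covariance, the averaged covariance, and the correlation, we give three different tail conditions on $(X,Y)$. Under each condition, a nearest neighbor statistic built from Euclidean distances converges almost surely, with no truncation, smoothness assumption, or density estimation. When the condition fails and the conditioning variable is continuous, no estimator is even weakly consistent, although the laws of $(X,Y)$ and of the conditioning variable may be known.

## 1. Introduction

Learning a graphical model or detecting a confounder requires us to measure how strongly $X$ and $Y$ depend on each other given $Z$. For this purpose, Póczos and Schneider (2012) extended the distance covariance of Székely et al. (2007). They defined a local covariance $\mathcal V(X,Y|Z=z)$, its average $\mathcal V(X,Y|Z)$, and an averaged correlation $\mathcal R(X,Y|Z)$.

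Their main result, Theorem 15, gives convergence in probability to a truncated quantity $\mathcal V_\psi(X,Y|Z=z)$, which discards the frequencies below a fixed $\psi>0$. It assumes uniformly consistent density estimators and density ratios of finite variance. It does not cover the case $\psi=0$, the average over $Z$, or the correlation.

Our *main contribution* is a necessary and sufficient condition for each of these problems. Fix any law of $(X,Y)$ with nonconstant components and any atomless law of $Z$, and leave their joint law unknown. Let $Q_X$ and $Q_Y$ be the quantile functions of $1+|X|$ and $1+|Y|$. We prove the following.

- The function $z\mapsto\mathcal V_\psi(X,Y|Z=z)$, $\psi>0$, can always be estimated consistently.
- The function $z\mapsto\mathcal V(X,Y|Z=z)$ can be estimated consistently if and only if $\mathbb E\sqrt{(1+|X|)(1+|Y|)}<\infty$.
- The average $\mathcal V(X,Y|Z)$ can be estimated consistently if and only if $\int_0^1Q_X(u)Q_Y(u)\,du<\infty$.
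- For laws with densities, $\mathcal R(X,Y|Z)$ can be estimated consistently if and only if $\mathbb E|X|+\mathbb E|Y|<\infty$.

One procedure attains all the positive statements with almost sure convergence. It applies the ordinary sample distance covariance or correlation to the observations whose $Z$ values are nearest to $z$, in place of the density ratio weighting of Póczos and Schneider. The negative statements apply to every estimator, and they hold even among laws whose conditional distributions have bounded support.

Section 2 discusses earlier results. Sections 3 and 4 introduce the quantities and the estimation problem. We prove sufficiency in Section 5 and necessity in Section 6, and we give examples in Section 7. The longer proofs are collected in the Appendix.

**Notation:** We write $|x|$ for the Euclidean norm, $\mathcal B(z,\rho)$ for a closed ball, $\Rightarrow$ for weak convergence, and $\to_p$ for convergence in probability. We abbreviate $\nu a=\int a\,d\nu$ and $\nu[a;a>L]=\int_{\{a>L\}}a\,d\nu$. A law of $(X,Y)$ is *nondegenerate* if neither marginal is a point mass.

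## 2. Related work

Wang et al. (2015) proved that a kernel-smoothed estimator of the untruncated local covariance converges in probability under regularity conditions. Chakraborty and Shojaie (2021) study its average under sub-Gaussian tails. Kavak et al. (2025) state weak consistency of an averaged correlation under first moments and kernel regression assumptions. Kernel analogues are treated by Park and Muandet (2020) and Sheng and Sriperumbudur (2023).

The closest distribution-free result is the Wasserstein version of the theorem of Stone (1977), due to Dombry et al. (2023). Combined with the continuity theorem of Janson (2019), it yields weak consistency of local plug-in estimators at a random point under first moments, and $L^1$ consistency for the covariance under second moments. Our conditions for the covariance are weaker, our convergence is almost sure, and we prove that no estimator can do with less.

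Our positive results use the Hilbert space representation of distance covariance (Lyons, 2013; Sejdinovic et al., 2013) and the cone argument of Stone (1977) and Devroye et al. (1994). Lemma 7 is a version of the pointwise strong laws of Devroye (1981) and Walk (2008), proved here in the form that we need.

Topological obstructions to consistency go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). Replacing a random label by a function of an atomless variable is the purification of Dvoretzky et al. (1951). Shah and Peters (2020) hide information in the fine structure of $Z$ to show that conditional independence is hard to test, and Boeken et al. (2026) and Sutherland (2026) study pointwise versions of that question. We combine these ideas with rearrangements of the tails that preserve the law of $(X,Y)$. These rearrangements produce the exact thresholds.

## 3. Distance Covariance and Correlation

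Let $c_d$ be the constant for which

$$\int_{\mathbb R^d}\frac{1-\cos\langle t,x\rangle}{c_d|t|^{1+d}}\,dt=|x|\qquad(x\in\mathbb R^d) \tag{1}$$

(Székely et al., 2007, Lemma 1), and put $w(t,s)=(c_{d_x}c_{d_y}|t|^{1+d_x}|s|^{1+d_y})^{-1}$. Let $\nu$ be a law on $\mathbb R^{d_x}\times\mathbb R^{d_y}$ with characteristic function $\mathcal F_\nu$. For $\psi\ge0$, define

$$\mathcal V_\psi(\nu)=\iint_{|t|>\psi,\,|s|>\psi}|\mathcal F_\nu(t,s)-\mathcal F_\nu(t,0)\mathcal F_\nu(0,s)|^2\,w(t,s)\,dt\,ds .$$

The distance covariance is $\mathcal V=\mathcal V_0$. It vanishes exactly on product laws.

Write $\nu^x$ and $\nu^y$ for the laws of $(X,X)$ and $(Y,Y)$ under $\nu$. If $\nu$ has finite first moments, its distance correlation is

$$\mathcal R(\nu)=\frac{\mathcal V(\nu)}{\sqrt{\mathcal V(\nu^x)\mathcal V(\nu^y)}}\in[0,1]$$

(Székely et al., 2007). The denominator is positive exactly when $\nu$ is nondegenerate. Otherwise we set $\mathcal R(\nu)=0$.

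Consider $f(x)=e^{i\langle\cdot,x\rangle}-1$ as an element of $L^2(dt/(c_{d_x}|t|^{1+d_x}))$, and define $g(y)$ in the same way. By (1),

$$\|f(x)-f(x')\|^2=2|x-x'|,\qquad \|g(y)-g(y')\|^2=2|y-y'|. \tag{2}$$

Let $(u\otimes v)(t,s)=u(t)v(s)$, an element of $L^2(w)$ of norm $\|u\|\|v\|$. Put

$$M(x,y)=\sqrt{(1+|x|)(1+|y|)}.$$

The maps $f$, $g$ and $f\otimes g$ are continuous, with norms at most $2M$. When $\nu M<\infty$, we can therefore use Bochner integrals to define

$$C(\nu)=\nu(f\otimes g)-\nu f\otimes\nu g .$$

**Lemma 1** *Let $M$ be integrable under $\nu$, $\nu_0$ and $\nu_1$. Then $\mathcal V(\nu)=\|C(\nu)\|^2$ and*

$$\|C(\nu)\|\le\iint\sqrt{|x-x'|\,|y-y'|}\;d\nu(x,y)\,d\nu(x',y'). \tag{3}$$

*For $0\le\tau\le1$,*

$$C((1-\tau)\nu_0+\tau\nu_1)=(1-\tau)C(\nu_0)+\tau C(\nu_1)+\tau(1-\tau)(\nu_1f-\nu_0f)\otimes(\nu_1g-\nu_0g). \tag{4}$$

**Lemma 2** *If $\nu_N\Rightarrow\nu$, then $\mathcal V_\psi(\nu_N)\to\mathcal V_\psi(\nu)$ for every $\psi>0$. If also $\lim_{L\to\infty}\limsup_N\nu_N[M;M>L]=0$, then $\mathcal V(\nu_N)\to\mathcal V(\nu)<\infty$.*

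Both lemmas are proved in Appendix A.

## 4. Formal Problem Setup

We observe i.i.d. copies $(X_n,Y_n,Z_n)$, $n\le N$, of $(X,Y,Z)$, where $Z\in\mathbb R^{d_z}$. Let $\pi$ be the law of $(X,Y)$, let $\mu$ be the law of $Z$, and let $P_z$ be the law of $(X,Y)$ given $Z=z$.

**Definition 3 (Conditional quantities)** *Set $\mathcal V_\psi(X,Y|Z=z)=\mathcal V_\psi(P_z)$ and $\mathcal R(X,Y|Z=z)=\mathcal R(P_z)$. For $r\ge1/2$, set*

$$\mathcal V^{(r)}(X,Y|Z)=\int\mathcal V(P_z)^r\,d\mu(z),\qquad \mathcal R(X,Y|Z)=\int\mathcal R(P_z)\,d\mu(z).$$

The case $r=1$ is $\mathcal V(X,Y|Z)$. The case $r=1/2$ corresponds to the square root convention of Wang et al. (2015). Taking $Y=X$ gives the conditional distance variance.

**Definition 4 (Tail conditions)** *We consider the following conditions on $\pi$:*

$$\text{(H)}\ \ \mathbb EM(X,Y)<\infty,\qquad (\mathrm Q_r)\ \int_0^1(Q_X(u)Q_Y(u))^r\,du<\infty,\qquad \text{(F)}\ \ \mathbb E|X|+\mathbb E|Y|<\infty .$$

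To make the negative results as strong as possible, we state them for a small model and a weak notion of consistency.

**Definition 5 (Estimability)** *Let $\mathcal P(\pi,\mu)$ consist of the joint laws that have marginals $\pi$ and $\mu$, have a density with respect to $\pi\otimes\mu$, and satisfy $\operatorname{ess\,sup}_z\operatorname{diam}(\operatorname{supp}P_z)<\infty$.*

*A real quantity $T$ is estimable on $\mathcal P(\pi,\mu)$ if some sequence of estimators satisfies $T_N\to_pT$ under every law in this class. For a function $T(z)$, we require $\int\min(1,|T_N(z)-T(z)|)\,d\mu(z)\to_p0$. The estimators may be randomized and may depend on $\pi$ and $\mu$.*

By (3), every quantity in Definition 3 is finite on $\mathcal P(\pi,\mu)$. If $\pi$ and $\mu$ have Lebesgue densities, so does every law in this class.

## 5. Estimation

We assume in this section that $\mu$ gives mass zero to every sphere and every point. This loses no generality. Otherwise we replace $Z$ by $(Z,U)$, where $U$ is an independent uniform variable, and attach a uniform coordinate to the query point as well. The conditional laws do not change. A variable $Z$ in any standard Borel space can be treated in this way after a Borel injection into $\mathbb R$.

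Let $I_N(z)$ index the $k=k_N$ points among $Z_1,\dots,Z_N$ nearest to $z$, and put

$$\hat P_{N,z}=\frac1k\sum_{n\in I_N(z)}\delta_{(X_n,Y_n)} .$$

The local estimators are $\mathcal V_\psi(\hat P_{N,z})$, $\mathcal V(\hat P_{N,z})$ and $\mathcal R(\hat P_{N,z})$. By Theorem 1 of Székely et al. (2007), with all indices running over $I_N(z)$,

$$\begin{aligned}\mathcal V(\hat P_{N,z})={}&\frac1{k^2}\sum_{m,n}|X_m-X_n||Y_m-Y_n|+\frac1{k^4}\sum_{m,n}|X_m-X_n|\sum_{m,n}|Y_m-Y_n|\\&-\frac2{k^3}\sum_{l,m,n}|X_l-X_m||Y_l-Y_n| .\end{aligned}$$

This takes $O(k^2)$ operations once the neighbors are found. The averaged estimators are

$$\hat{\mathcal V}^{(r)}_N=\frac1N\sum_{n=1}^N\mathcal V(\hat P_{N,Z_n})^r,\qquad \hat{\mathcal R}_N=\frac1N\sum_{n=1}^N\mathcal R(\hat P_{N,Z_n}).$$

They need no additional sample from $\mu$.

### 5.1. Properties of $k$-NN Averages

**Lemma 6 (Cone bound)** *There is $\gamma=\gamma(d_z)$ such that, for every finite Borel measure $\lambda$, every $z'$ and every $q>0$,*

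$$\lambda\{z:\lambda(\mathcal B(z,|z-z'|))\le q\}\le\gamma q .$$

We call $z\in\operatorname{supp}\mu$ a *continuity point* if $P_{z'}\Rightarrow P_z$ as $z'\to z$. A Borel function $a(x,y)\ge0$ is *dominated near $z$* if some integrable random variable $a^*\ge0$ satisfies $P_{z'}(a>L)\le\Pr(a^*>L)$ for all $L$ and all $z'$ in a neighborhood of $z$.

**Lemma 7 (Local empirical laws)** *Let $k=\lfloor N^\beta\rfloor$ with $0<\beta<1$.*

*(a) For $\mu$-almost every $z$, and at every continuity point, $\hat P_{N,z}\Rightarrow P_z$ almost surely.*

*(b) If $a\ge0$ and $\pi a<\infty$, then for $\mu$-almost every $z$,*

$$\lim_{L\to\infty}\limsup_N\hat P_{N,z}[a;a>L]=0\quad\text{almost surely.}$$

*Whether or not $\pi a$ is finite, this also holds at every $z\in\operatorname{supp}\mu$ near which $a$ is dominated.*

**Lemma 8 (Averages over the sample)** *Let $k\to\infty$ and $k/N\to0$. Let $(Z_n,\xi_n)$ be i.i.d. copies of $(Z,\xi)$, where $\xi$ takes values in a separable Hilbert space and $\mathbb E\|\xi\|<\infty$. Put $m_\xi(z)=\mathbb E[\xi|Z=z]$ and $\hat m_\xi(z)=k^{-1}\sum_{n\in I_N(z)}\xi_n$. Then*

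$$\Delta_N(\xi):=\frac1N\sum_{n=1}^N\|\hat m_\xi(Z_n)-m_\xi(Z_n)\|\to0\quad\text{almost surely.}$$

Appendix B contains the proofs of these three lemmas.

### 5.2. Strong Consistency

**Theorem 9 (Local estimators)** *Let $k=\lfloor N^\beta\rfloor$ with $0<\beta<1$. For $\mu$-almost every $z$, the following hold almost surely.*

*(a) For every joint law, $\mathcal V_\psi(\hat P_{N,z})\to\mathcal V_\psi(P_z)$ for all $\psi>0$.*

*(b) Under (H), $\mathcal V(\hat P_{N,z})\to\mathcal V(P_z)<\infty$.*

*(c) Under (F), $\mathcal R(\hat P_{N,z})\to\mathcal R(P_z)$ if $P_z$ is nondegenerate.*

*The conclusions also hold at any given continuity point $z$, if we replace (H) by domination of $M$ near $z$, and (F) by domination of $1+|x|+|y|$ near $z$.*

**Proof** Parts (a) and (b) follow from Lemmas 2 and 7 with $a=M$. For (c), take $a=1+|x|+|y|$. This function bounds $M$, $1+|x|$ and $1+|y|$, so Lemma 2 applies to the covariance and to both variances. The limiting variances are positive. ■

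Suppose that the densities $p(x,y,z)$ and $p(z)=\iint p(x,y,z)\,dx\,dy$ are continuous in $z$. By Scheffé's lemma, every $z_0$ with $p(z_0)>0$ is then a continuity point. At all such points, part (a) gives almost sure convergence to the target of Theorem 15 of Póczos and Schneider (2012), without their variance assumption.

**Theorem 10 (Averaged estimators)** *Let $k\to\infty$ and $k/N\to0$.*

*(a) If $r\ge1/2$ and $(\mathrm Q_r)$ holds, then $\hat{\mathcal V}_N^{(r)}\to\mathcal V^{(r)}(X,Y|Z)<\infty$ almost surely.*

*(b) If (F) holds and $P_z$ is nondegenerate for $\mu$-almost every $z$, then $\hat{\mathcal R}_N\to\mathcal R(X,Y|Z)$ almost surely.*

**Proof** (a) On an enlarged probability space, write $1+|X|=Q_X(U)$ and $1+|Y|=Q_Y(V)$, with $U$ and $V$ uniform on $(0,1)$. Put $h=(Q_XQ_Y)^r$ and $G=h(U)+h(V)$. Then $\mathbb EG<\infty$. Monotonicity gives

$$(Q_X(u)Q_Y(v))^r\le h(\max(u,v))\le h(u)+h(v).$$

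It follows that $M(X,Y)\le M(X,Y)^{2r}\le G$, and that any two copies satisfy

$$(|X-X'||Y-Y'|)^r\le4^r(G+G').$$

Since $2r\ge1$, (3) and Jensen's inequality yield

$$\mathcal V(\hat P_{N,z})^r\le2\cdot4^r\,\hat m_G(z),\qquad \mathcal V(P_z)^r\le2\cdot4^r\,m_G(z). \tag{5}$$

In particular, the target is finite.

Apply Lemma 8 to $f(X)$, $g(Y)$, $f(X)\otimes g(Y)$ and $G$. Fix a sample path on which these four limits hold, together with the countably many ordinary strong laws used below. Let $J$ be uniform on $\{1,\dots,N\}$. For the rest of the proof, probabilities refer to $J$ alone.

For each of the four variables, $\hat m_\xi(Z_J)-m_\xi(Z_J)\to0$ in $L^1$. Moreover, $\|m_\xi(Z_J)\|$ is uniformly integrable in $N$, by the strong law for $\|m_\xi(Z)\|\mathbf 1\{\|m_\xi(Z)\|>L\}$, $L\in\mathbb N$. Hence $C(\hat P_{N,Z_J})-C(P_{Z_J})\to_p0$ and $\|C(P_{Z_J})\|$ is tight. Therefore

$$\mathcal V(\hat P_{N,Z_J})^r-\mathcal V(P_{Z_J})^r\to_p0 .$$

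By (5), this difference is uniformly integrable, so its mean tends to zero. The mean equals $\hat{\mathcal V}^{(r)}_N-N^{-1}\sum_n\mathcal V(P_{Z_n})^r$, and the strong law completes the proof.

(b) Under (F), Lemma 8 applies to $f$, $g$, $f\otimes g$, $f\otimes f$ and $g\otimes g$. As above, the errors in the covariance and in both variances at $Z_J$ tend to zero in probability. By the strong law and nondegeneracy, the triple $(\mathcal V(P_{Z_J}),\mathcal V(P^x_{Z_J}),\mathcal V(P^y_{Z_J}))$ is tight in $[0,\infty)\times(0,\infty)^2$. The ratio defining $\mathcal R$ is continuous on this set, so $\mathcal R(\hat P_{N,Z_J})-\mathcal R(P_{Z_J})\to_p0$. This difference is bounded, and we conclude as in (a). ■

## 6. Necessity of the Conditions

In this section $\mu$ is any atomless law. Partition a set of full $\pi$-measure into countably many Borel cells $B_j$ of diameter at most $K$, with $p_j=\pi(B_j)>0$. Put

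$$\pi_j=\pi(\cdot\,|B_j),\qquad u_j=\pi_jf,\qquad v_j=\pi_jg,\qquad D_{ij}=\|u_i-u_j\|\,\|v_i-v_j\| .$$

Lemma 1 gives

$$\|C(\pi_j)\|\le K,\qquad \Big|\,\|C((1-\tau)\pi_i+\tau\pi_j)\|-\tau(1-\tau)D_{ij}\Big|\le K. \tag{6}$$

Let $\Theta$ be the set of sequences $\theta=(\theta_j)$ in $L^2(\mu)$ with $\theta_j\ge0$, $\sum_j\theta_j=1$ and $\mu\theta_j=p_j$. We give it the product of the weak topologies. Each $\theta$ defines a joint law $P^\theta$ with marginals $\pi$ and $\mu$ through

$$P^\theta_z=\sum_j\theta_j(z)\,\pi_j .$$

We call $\theta$ *pure* if every $\theta_j$ is an indicator. In that case $P^\theta\in\mathcal P(\pi,\mu)$, and $P^\theta_z=\pi_j$ on a set of measure $p_j$.

**Lemma 11 (No consistent test)** *Let $\Theta_1$ be dense in $\Theta$. No sequence of tests has rejection probabilities that tend to $0$ at every pure $\theta$ and to $1$ at every $\theta\in\Theta_1$.*

We construct dense sets by mixing cells in pairs. A *plan* is a finite list $(i_l,j_l,\tau_l,m_l)$, with $i_l\ne j_l$, $0<\tau_l\le1/2$ and $m_l\ge0$, such that

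$$\sum_{l:\,i_l=j}(1-\tau_l)m_l+\sum_{l:\,j_l=j}\tau_lm_l\le p_j\quad\text{for every }j .$$

Its *cost* is $\sum_l\tau_lm_l$.

To apply a plan to a pure $\theta=(\mathbf 1_{A_j})$, choose sets $E_l\subset A_{i_l}$ and $F_l\subset A_{j_l}$, all disjoint, of measures $(1-\tau_l)m_l$ and $\tau_lm_l$. On $E_l\cup F_l$, replace the conditional law by $(1-\tau_l)\pi_{i_l}+\tau_l\pi_{j_l}$. Every cell keeps its total mass. Since only finitely many mixtures occur, the new law belongs to $\mathcal P(\pi,\mu)$.

**Lemma 12 (Mixing)** *(a) Given plans of arbitrarily small cost, the results of applying them to all pure $\theta$ form a dense subset of $\Theta$.*

*(b) Let $S$ be a set of labels with $0\notin S$, and let $\tau_j>0$ satisfy $\sum_{j\in S}p_j/\tau_j=\infty$. For every $\eta\in(0,1/2]$, there is a plan with entries $(0,j,\tau_j,m_j)$, where $j\in S$, $\tau_j\le\eta$ and $\sum_jm_j=p_0$. Its cost is at most $\eta$.*

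Lemmas 11 and 12 are proved in Appendix C.

**Theorem 13 (Impossibility)** *Let $\pi$ be nondegenerate and $\mu$ atomless.*

*(a) If (H) fails, then $z\mapsto\mathcal V(P_z)$ is not estimable on $\mathcal P(\pi,\mu)$.*

*(b) If $r\ge1/2$ and $(\mathrm Q_r)$ fails, then $\mathcal V^{(r)}(X,Y|Z)$ is not estimable on $\mathcal P(\pi,\mu)$.*

*(c) If $\pi$ has a Lebesgue density and (F) fails, then neither $\mathcal R(X,Y|Z)$ nor $z\mapsto\mathcal R(P_z)$ is estimable on $\mathcal P(\pi,\mu)$.*

**Proof** Part (c) is proved in Appendix E. For (a) and (b), take $K=1/2$ and put $a_j=1+\|u_j\|$ and $b_j=1+\|v_j\|$. By (2), $\|u_j-f(x)\|\le1$ and $\|v_j-g(y)\|\le1$ on $B_j$. Thus, up to absolute constants,

$$a_j\asymp\sqrt{1+|x|},\qquad b_j\asymp\sqrt{1+|y|}\qquad\text{for }(x,y)\in B_j. \tag{7}$$

Appendix D shows that the cells $B_0$ and $B_1$ can be chosen so that, for some $c<\infty$,

$$a_jb_j\le c\,(1+D_{0j}+D_{1j})\quad\text{for all }j. \tag{8}$$

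(a) By (7) and (8), we may assume that $\sum_jp_jD_{0j}=\infty$, exchanging the labels $0$ and $1$ if necessary. Use Lemma 12 with $S=\{j:D_{0j}>0\}$ and $\tau_j=3/D_{0j}$. By (6), each mixture in these plans satisfies

$$\|C\|\ge3(1-\tau_j)-1/2\ge1.$$

We obtain a dense set $\Theta_1$ on which $\mu\{z:\mathcal V(P_z)\ge1\}\ge p_0$. For pure $\theta$, we have $\mathcal V(P_z)\le1/4$ almost everywhere. If $T_N$ were consistent, the test that rejects when $\mu\{z:T_N(z)>1/2\}>p_0/2$ would contradict Lemma 11.

(b) We first find a probability distribution $(\lambda_{ij})$, with both marginals equal to $(p_j)$, such that

$$\sum_{i,j}\lambda_{ij}D_{ij}^{2r}=\infty. \tag{9}$$

If $\sum_jp_j(a_jb_j)^{2r}=\infty$, then $\lambda_{ij}=p_ip_j$ works by (8).

Suppose instead that this sum is finite. Couple $(X,Y)\sim\pi$ and $(X',Y')\sim\pi$ so that $1+|X|=Q_X(U)$ and $1+|Y'|=Q_Y(U)$ for a single uniform variable $U$. Let $\lambda$ be the law of their pair of labels. By (7) and the failure of $(\mathrm Q_r)$, we have $\sum\lambda_{ij}(a_ib_j)^{2r}=\infty$. Furthermore,

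$$a_ib_j\le2a_ib_i+2a_jb_j+4D_{ij}.$$

This is clear if $a_i\le2a_j$ or $b_j\le2b_i$. In the remaining case, $\|u_i-u_j\|\ge a_i/2$ and $\|v_i-v_j\|\ge b_j/2$. The first two terms on the right have finite moments of order $2r$ under $\lambda$, so (9) follows.

Given $\eta\in(0,1]$, use (9) to choose finitely many pairs with $D_{ij}\ge4$ such that, summing over these pairs,

$$\eta\sum\lambda_{ij}(D_{ij}/8)^{2r}\ge1.$$

The entries $(i,j,1/2,\eta\lambda_{ij})$ form a plan of cost at most $\eta/2$. By (6), its mixtures satisfy $\|C\|\ge D_{ij}/4-1/2\ge D_{ij}/8$. Lemma 12(a) now gives a dense set on which $\mathcal V^{(r)}(X,Y|Z)\ge1$.

For pure $\theta$, this quantity is at most $4^{-r}\le1/2$. Thresholding a consistent estimator at $3/4$ would contradict Lemma 11. ■

Theorems 9, 10 and 13 together give our main result.

**Theorem 14 (Characterization)** *Let $\pi$ be nondegenerate and $\mu$ atomless. On $\mathcal P(\pi,\mu)$:*

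1. *The function $\mathcal V(X,Y|Z=\cdot)$ is estimable if and only if (H) holds.*
2. *For $r\ge1/2$, the average $\mathcal V^{(r)}(X,Y|Z)$ is estimable if and only if $(\mathrm Q_r)$ holds.*
3. *If $\pi$ has a Lebesgue density, each of $\mathcal R(X,Y|Z=\cdot)$ and $\mathcal R(X,Y|Z)$ is estimable if and only if (F) holds.*

*Whenever the condition holds, the corresponding $k$-NN estimator with $k=\lfloor\sqrt N\rfloor$ is strongly consistent for every joint law with $(X,Y)\sim\pi$. For the correlation, this last statement requires almost every $P_z$ to be nondegenerate.*

**Proof** It remains only to note that, in case 3, every law in $\mathcal P(\pi,\mu)$ has $P_z\ll\pi$ almost everywhere. Its conditional laws are therefore nondegenerate. ■

## 7. Examples

### 7.1. Moment Classes

Consider all laws with $\mathbb E|X|^p+\mathbb E|Y|^q<\infty$, where $p,q>0$. The local covariance has a consistent estimator on this class exactly when $1/p+1/q\le2$. The average $\mathcal V(X,Y|Z)$ has one exactly when $1/p+1/q\le1$. Sufficiency follows from Hölder's inequality. For necessity, take $X=U^{-a}$ and $Y=U^{-b}$ with $U$ uniform, $0<a<1/p$, $0<b<1/q$, and $a+b>2$ or $a+b>1$, respectively.

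Taking $Y=X$ in Theorem 14 shows that the local distance variance requires exactly a first moment, while its average requires exactly a second moment. If $\pi$ is a product of two Cauchy laws, the local covariance is estimable, but its average and the correlation are not.

### 7.2. The Unconditional Case

The thresholds are caused by conditioning. Let $\hat\pi_N$ be the empirical law of $(X,Y)$, and let $\psi_N=N^{-1/4}$. The weight $w$ has mass $O(\psi^{-2})$ on $\{|t|>\psi,|s|>\psi\}$, and empirical characteristic functions have variance at most $1/N$. Hence

$$\mathbb E\Big(\sqrt{\mathcal V_{\psi_N}(\hat\pi_N)}-\sqrt{\mathcal V_{\psi_N}(\pi)}\Big)^2=O(N^{-1/2}).$$

It follows that $\mathcal V_{\psi_N}(\hat\pi_N)\to_p\mathcal V(\pi)\in[0,\infty]$ for every $\pi$, with no tail condition.

### 7.3. Degenerate Conditional Laws

Nondegeneracy cannot be dropped from Theorem 10(b), whichever estimator is used. Let $X=Y$ be a fair coin, and take its two atoms as the cells. For pure $\theta$, we have $\mathcal R(X,Y|Z)=0$. On the dense set $\{(1-\eta)\theta+\eta(\frac12,\frac12):\theta\in\Theta,\ 0<\eta<1\}$, it equals $1$. Lemma 11 excludes a consistent estimator. This example is closely related to the testing obstructions cited in Section 2.

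## 8. Conclusion

We found the exact tail conditions for estimating conditional distance covariance, variance and correlation. A nearest neighbor statistic is strongly consistent whenever the law of $(X,Y)$ allows any estimator to be weakly consistent. The counterexamples have densities with respect to $\pi\otimes\mu$, but they need not be continuous in $z$. We have not determined how the thresholds change under a prescribed modulus of continuity, or whether the density ratio estimator of Póczos and Schneider attains them.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** By Fubini's theorem, the Bochner integrals can be evaluated pointwise for almost every $(t,s)$. This gives $C(\nu)(t,s)=\mathcal F_\nu(t,s)-\mathcal F_\nu(t,0)\mathcal F_\nu(0,s)$, which proves the first claim. Next,

$$C(\nu)=\frac12\iint(f(x)-f(x'))\otimes(g(y)-g(y'))\,d\nu\,d\nu ,$$

so (3) follows from (2). To obtain (4), substitute $\nu_i(f\otimes g)=C(\nu_i)+\nu_if\otimes\nu_ig$ into the definition of $C$ and expand. ■

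**Proof of Lemma 2.** The characteristic functions converge pointwise, and $w$ is integrable on $\{|t|>\psi,|s|>\psi\}$. Dominated convergence gives the first claim.

For the second, use Skorokhod's theorem to take $W_N\sim\nu_N$ and $W\sim\nu$ with $W_N\to W$ almost surely. After dropping finitely many terms, $M(W_N)$ is uniformly integrable, and so $\nu M<\infty$. The maps $f$, $g$ and $f\otimes g$ are continuous and bounded in norm by $2M$. By Vitali's theorem, their expectations converge in norm. Hence $C(\nu_N)\to C(\nu)$. ■

## Appendix B. Proofs of Lemmas 6, 7 and 8

**Proof of Lemma 6.** Let $S$ be the set in the statement. Cover the space by $\gamma$ cones with apex $z'$, such that any two rays in one cone make an angle of at most $60^\circ$. If $\Gamma$ is one of the cones and $z\in S\cap\Gamma$, the law of cosines gives

$$\Gamma\cap\mathcal B(z',|z-z'|)\subset\mathcal B(z,|z-z'|).$$

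The sets on the left have measure at most $q$. They are nested, and they cover $S\cap\Gamma$ as $z$ varies. Therefore $\lambda(S\cap\Gamma)\le q$. ■

**Proof of Lemma 7.** Let $z\in\operatorname{supp}\mu$, and let $P_{z,\rho}$ be the law of $(X,Y)$ given $Z\in\mathcal B(z,\rho)$. By the Lebesgue–Besicovitch differentiation theorem, every $\pi$-integrable function $\varphi$ satisfies

$$\lim_{\rho\downarrow0}P_{z,\rho}\varphi=P_z\varphi\quad\text{for $\mu$-almost every }z. \tag{10}$$

(a) Fix a countable family of continuous functions with $|\varphi|\le1$ that determines weak convergence. For almost every $z$, and at every continuity point, (10) holds for the whole family.

Let $\rho_N$ be the distance from $z$ to its $(k+1)$st neighbor. Since $k/N\to0$, we have $\rho_N\to0$ almost surely. Given $\rho_N$, the pairs $(X_n,Y_n)$, $n\in I_N(z)$, listed by index, are i.i.d. with law $P_{z,\rho_N}$. Hoeffding's inequality gives

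$$\Pr\big(|\hat P_{N,z}\varphi-P_{z,\rho_N}\varphi|>\epsilon\big)\le2e^{-k\epsilon^2/2}.$$

These bounds are summable in $N$, and the Borel–Cantelli lemma proves (a).

(b) Put $\kappa_j=2^{j\beta}$ and $q_j=4\kappa_j2^{-j}$, and consider only those $j$ with $q_j<1$. The set

$$S_j(z)=\{z':\mu(\mathcal B(z,|z-z'|))\le q_j\}$$

is a ball around $z$ of mass $q_j$, and its radius tends to zero. Let $\nu_{j,z}$ be the law of $(X,Y)$ given $Z\in S_j(z)$, and put $\varphi_j=\min(a^2/\kappa_j,\kappa_j)$. Summing two geometric series gives $\sum_j\varphi_j\le c_\beta a$. We claim that

$$\sum_j\nu_{j,z}\varphi_j<\infty,\qquad \lim_{L\to\infty}\limsup_j\nu_{j,z}[a;a>L]=0. \tag{11}$$

If $a$ is dominated near $z$, both statements follow by comparison with $a^*$, because the integrands are nondecreasing functions of $a$. If $\pi a<\infty$, Lemma 6 gives

$$\int\nu_{j,z}\varphi_j\,d\mu(z)=\frac1{q_j}\mathbb E\big[\varphi_j(X,Y)\,\mu\{z:Z\in S_j(z)\}\big]\le\gamma\,\pi\varphi_j .$$

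Summing over $j$ proves the first statement for almost every $z$. The second follows from (10), applied for integer $L$, and from $P_za<\infty$.

Now fix $z$ satisfying (11), and write $A_n=a(X_n,Y_n)$. For $2^{j-1}<N\le2^j$ we have $\kappa_j/4\le k\le\kappa_j$. We apply the Borel–Cantelli lemma three times.

First, the number of $n\le2^{j-1}$ with $Z_n\in S_j(z)$ is binomial with mean $2\kappa_j$. By Chebyshev's inequality, it is below $\kappa_j$ with probability at most $2/\kappa_j$. Thus, for all large $j$, the ball $S_j(z)$ contains the $k$ nearest neighbors for every $N\in(2^{j-1},2^j]$.

Second, the probability that some $n\le2^j$ has $Z_n\in S_j(z)$ and $A_n>\kappa_j$ is at most $4\kappa_j\nu_{j,z}(a>\kappa_j)\le4\nu_{j,z}\varphi_j$. Thus there is no such $n$ for large $j$.

Third, for an integer $L$ let

$$T_j=\frac1{\kappa_j}\sum_{n\le2^j}A_n\mathbf 1\{Z_n\in S_j(z),\ L<A_n\le\kappa_j\}.$$

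Then $\operatorname{Var}T_j\le4\nu_{j,z}\varphi_j$, so $T_j-\mathbb ET_j\to0$ almost surely. Also $\mathbb ET_j\le4\nu_{j,z}[a;a>L]$.

Combining the three steps, almost surely and for every integer $L$,

$$\limsup_N\hat P_{N,z}[a;a>L]\le4\limsup_jT_j\le16\limsup_j\nu_{j,z}[a;a>L].$$

The second statement in (11) finishes the proof. ■

**Proof of Lemma 8.** Almost surely, the distances from each $Z_n$ to the sample points are distinct. Lemma 6 with $\lambda=\sum_n\delta_{Z_n}$ and $q=k$ then shows that each index belongs to at most $\gamma k$ of the sets $I_N(Z_n)$. By the strong law,

$$\limsup_N\Delta_N(\xi)\le(\gamma+1)\,\mathbb E\|\xi\|\quad\text{almost surely.}$$

Since $\Delta_N$ is subadditive, we may approximate $\xi$ in $L^1$. We approximate $m_\xi(Z)$ by bounded Lipschitz functions of $Z$. We approximate $\xi-m_\xi(Z)$ by $\xi^L-\mathbb E[\xi^L|Z]$, where $\xi^L=\xi\mathbf 1\{\|\xi\|\le L\}$. This leaves two cases.

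Suppose first that $\xi$ is a bounded Lipschitz function of $Z$. Then $\Delta_N(\xi)\le cN^{-1}\sum_n\min(1,\rho_{N,n})$, where $\rho_{N,n}$ is the distance from $Z_n$ to its $k$th neighbor. Choose finitely many disjoint cubes of positive mass and diameter at most $\epsilon$, with total mass above $1-\epsilon$. Eventually each contains at least $k$ sample points. Hence $\limsup_N\Delta_N(\xi)\le2c\epsilon$ almost surely.

Suppose next that $\|\xi\|\le L$ and $m_\xi=0$. Given $Z_1,\dots,Z_N$, the $\xi_n$ are independent and centered, so the conditional mean of $\Delta_N(\xi)$ is at most $L/\sqrt k$. Changing one $\xi_n$ changes $\Delta_N(\xi)$ by at most $2L\gamma/N$. McDiarmid's inequality gives

$$\Pr\big(\Delta_N(\xi)>L/\sqrt k+\epsilon\big)\le\exp\big(-N\epsilon^2/(2L^2\gamma^2)\big),$$

which is summable in $N$. ■

## Appendix C. Proofs of Lemmas 11 and 12

**Proof of Lemma 11.** *The space $\Theta$ is compact and metrizable.* Each coordinate lies in the unit ball of the separable space $L^2(\mu)$, which is weakly compact and metrizable. The constraints $\theta_j\ge0$, $\mu\theta_j=p_j$, and $\sum_{j\in F}\theta_j\le1$ for finite $F$ are weakly closed. Since $\sum_jp_j=1$, they imply $\sum_j\theta_j=1$ almost everywhere, so they define $\Theta$.

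*The pure elements form a dense $G_\delta$ set.* We have $\mu(\theta_j^2)\le p_j$, with equality exactly for indicators. The pure elements are therefore the intersection of the sets $\{\mu(\theta_j^2)>p_j-1/n\}$. These sets are open, because the norm is weakly lower semicontinuous.

For density, take $\theta\in\Theta$ and a finite Borel partition of $\mathbb R^{d_z}$. Since $\mu$ is atomless, we can split each part $E$ into sets of measures $\int_E\theta_j\,d\mu$. This gives a pure element with the same integrals as $\theta$ against all functions that are constant on the parts. Simple functions are dense in $L^2(\mu)$, so such elements meet every neighborhood of $\theta$.

*Rejection probabilities are continuous.* For a possibly randomized test based on $N$ observations, the rejection probability has the form

$$\Phi_N(\theta)=\sum_{j_1,\dots,j_N}\int h_{j_1,\dots,j_N}(z_1,\dots,z_N)\prod_{n=1}^N\theta_{j_n}(z_n)\,d\mu^N ,$$

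where the functions $h$ take values in $[0,1]$ and do not depend on $\theta$. Each integral is continuous in $\theta$ when $h$ is a product of functions of one variable. Linear combinations of such products are dense in $L^2(\mu^N)$, and $\prod_n\theta_{j_n}$ has norm at most one. Continuity for general $h$ follows by uniform approximation. Each term is bounded by $\prod_np_{j_n}$, so the series converges uniformly.

Now suppose that $\Phi_N\to1$ on $\Theta_1$. Each set $\bigcup_{N\ge n}\{\Phi_N>1/2\}$ is open and contains $\Theta_1$, so it is dense. By Baire's theorem, some pure $\theta$ belongs to all of these sets. At this $\theta$, $\Phi_N$ does not tend to zero. ■

**Proof of Lemma 12.** (a) If a plan turns $\theta$ into $\theta'$, then

$$\sum_j\mu|\theta'_j-\theta_j|=4\sum_l\tau_l(1-\tau_l)m_l ,$$

which is at most four times the cost. The closure of the resulting set thus contains all pure elements, and these are dense.

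(b) The labels with $\tau_j>\eta$ contribute at most $1/\eta$ to $\sum p_j/\tau_j$. We can therefore choose finitely many of the other labels, and numbers $0\le m_j\le p_j/\tau_j$ with sum $p_0$. Then $\tau_jm_j\le p_j$ and $\sum_j(1-\tau_j)m_j\le p_0$, as a plan requires. ■

## Appendix D. Proof of Inequality (8)

The support of a nondegenerate $\pi$ contains two points that differ in both components. Suppose otherwise. Two support points with different first components must then have the form $(x,y)$ and $(x',y)$. Every other support point differs from one of them in its first component, so its second component is also $y$. This makes $Y$ constant, a contradiction.

Let $B_0$ and $B_1$ be small disjoint balls around two such points. Since $f$ and $g$ are continuous and injective, we have $u_0\ne u_1$ and $v_0\ne v_1$ when the balls are small enough.

Put $R=2\max(1,\|u_0\|,\|u_1\|,\|v_0\|,\|v_1\|)$. If $\|u_j\|\ge R$, then

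$$D_{0j}+D_{1j}\ge\tfrac12\|u_j\|\big(\|v_j-v_0\|+\|v_j-v_1\|\big)\ge\tfrac14a_j\max\big(\|v_0-v_1\|,\ \|v_j\|-\|v_0\|\big)\ge c'a_jb_j$$

for a constant $c'>0$. The case $\|v_j\|\ge R$ is symmetric. In the remaining case, $a_jb_j\le(1+R)^2$. ■

## Appendix E. Proof of Theorem 13(c)

A consistent estimator of $z\mapsto\mathcal R(P_z)$, clipped to $[0,1]$ and integrated against $\mu$, is consistent for $\mathcal R(X,Y|Z)$. It is therefore enough to treat the average.

**The base cell.** Take two support points that differ in both components, as in Appendix D. Surround them by bounded open sets $U\times V$ and $U'\times V'$, with $U\cap U'=\emptyset$ and $V\cap V'=\emptyset$. Let $B_0$ be the union of these two sets. Complete it to a partition with diameters bounded by some $K$, and put $R_0=\mathcal R(\pi_0)$.

Under $\pi_0$, the events $\{X\in U\}$ and $\{Y\in V\}$ coincide and have probability in $(0,1)$. Hence $R_0>0$.

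To see that $R_0<1$, let $(X,Y)$ and $(X',Y')$ be independent with law $\pi_0$. Put

$$A(x,x')=|x-x'|-\mathbb E|x-X|-\mathbb E|x'-X|+\mathbb E|X-X'|,$$

and define $B(y,y')$ in the same way. For bounded variables, $\mathcal V(\pi_0)=\mathbb E[A(X,X')B(Y,Y')]$, and the two distance variances are $\mathbb EA^2$ and $\mathbb EB^2$ (Székely et al., 2007, Remark 3; Janson, 2019, Lemma 3.1).

If $R_0=1$, equality in the Cauchy–Schwarz inequality gives $B=cA$ almost surely. By continuity, this holds for all pairs of support points. Since $A(x,x')-\frac12A(x,x)-\frac12A(x',x')=|x-x'|$, we obtain $|y-y'|=c|x-x'|$ on the support. The support is then the graph of a function and has Lebesgue measure zero. This is impossible, because $\pi_0$ has a density.

**The mixtures.** Put $\alpha_j=\|u_j-u_0\|^2$ and $\alpha'_j=\|v_j-v_0\|^2$. By (2) and the failure of (F), we have $\sum_jp_j\max(\alpha_j,\alpha'_j)=\infty$. Exchanging $X$ and $Y$ if necessary, we may assume that

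$$\sum_{j\in S_*}p_j\alpha_j=\infty,\qquad S_*=\{j:\alpha_j>0,\ \alpha'_j\le\alpha_j\}.$$

For $j\in S_*$ and a constant $L\ge2$, let $\sigma_j=\sqrt{\alpha'_j/\alpha_j}\le1$ and $\tau_j=L/\alpha_j$. For those $j$ with $\tau_j\le1/L$, let

$$\nu_j=(1-\tau_j)\pi_0+\tau_j\pi_j,\qquad h_j=L(1-\tau_j)\in[L/2,L].$$

By (3) and (4), the norms $\|C(\nu_j^x)\|$, $\|C(\nu_j)\|$ and $\|C(\nu_j^y)\|$ lie within $K$ of $h_j$, $h_j\sigma_j$ and $h_j\sigma_j^2$, respectively. Recall that

$$\mathcal R(\nu_j)=\frac{\|C(\nu_j)\|^2}{\|C(\nu_j^x)\|\,\|C(\nu_j^y)\|}.$$

*Case 1: for some $\delta>0$, the sum $\sum p_j\alpha_j$ diverges over $S=\{j\in S_*:\sigma_j\ge\delta\}$.* The three estimates show that $\mathcal R(\nu_j)\to1$ as $L\to\infty$, uniformly over $j\in S$ with $\tau_j\le1/L$.

*Case 2: there is no such $\delta$.* For every $L$, the sum then diverges over $S=\{j\in S_*:\sigma_j\le1/L\}$. For $j\in S$ with $\tau_j\le1/L$, (4) gives

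$$\|C(\nu_j)\|\le K+1,\qquad \|C(\nu_j^x)\|\ge\frac L2-K,\qquad \|C(\nu_j^y)\|\ge\|C(\pi_0^y)\|-\frac{2K+1}L .$$

Since $\|C(\pi_0^y)\|>0$, we have $\mathcal R(\nu_j)\to0$ uniformly over these $j$ as $L\to\infty$.

Put $\epsilon=\frac12\min(R_0,1-R_0)$. In either case we can fix $L$ and $S$ such that $\sum_{j\in S}p_j/\tau_j=\infty$, and such that all the differences $\mathcal R(\nu_j)-R_0$, for $j\in S$ with $\tau_j\le1/L$, have the same sign and absolute value at least $\epsilon$.

**The test.** At every pure $\theta$, the average correlation equals the same number $R^*=\sum_jp_j\mathcal R(\pi_j)$. Apply the plans of Lemma 12(b) with $\eta\le\min(1/L,\epsilon/2)$. The resulting laws satisfy

$$|\mathcal R(X,Y|Z)-R^*|=\Big|\sum_jm_j\big[\mathcal R(\nu_j)-(1-\tau_j)R_0-\tau_j\mathcal R(\pi_j)\big]\Big|\ge p_0(\epsilon-\eta)\ge\frac{p_0\epsilon}2 .$$

By Lemma 12(a), they form a dense set. If $T_N$ were consistent, the test that rejects when $|T_N-R^*|>p_0\epsilon/4$ would contradict Lemma 11. ■
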